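# Regret Bounds for Adaptive Control without a Model or a Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive laws with constant regret for nonlinear systems with matched uncertainty use either a model of the nominal dynamics or a Lyapunov function for it. We ask what can be achieved when the nominal dynamics is known to be stable but neither object is available. For noise-free systems with $p$ parameters, $d$ inputs, gain $\kappa$ and settling time $\tau$, we give a controller whose regret over $T$ steps is $\kappa^{O(d\tau)}\log\min\{p,T\}$, in any state dimension. It observes only the regressor and the norm of the state, and it tolerates an unknown, arbitrarily switching control direction. For large overshoot and $p\ge d\tau$, we prove that both factors are necessary, up to the constant in the exponent. When the regressor and input matrix do not depend on the state, a randomized gradient law removes the logarithm.

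## 1 Introduction

An adaptive controller is often added on top of a stable nominal closed loop, with the task of cancelling a disturbance that is linear in unknown parameters. Boffi, Tu and Slotine (2021) analyzed the regret of two such designs in discrete time. Their velocity gradient law uses a Lyapunov function $Q$ and never evaluates the nominal dynamics $f$. Their least-squares laws use $f$ and never evaluate $Q$. Without noise, either object is enough for a regret bound that is independent of the horizon and of the number of parameters.

A designer may have neither. A learned policy or a proprietary autopilot can be trusted to be stable without coming with a model or a certificate. Even the cartpole experiment of Boffi et al. uses a Lyapunov function computed for the wrong plant. This suggests a question:

> *If all we know about the nominal system is that it is stable, how much regret is unavoidable?*

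The difficulty is that a large state shows that some recent input was wrong, but not which one or in which direction. Trying parameter vectors one at a time takes exponentially many trials in $p$.

We answer the question with upper and lower bounds. In the table, there is no noise, and $D$ bounds the norms of the parameter vector and the initial state. The last two rows are new; Corollary 6.2 gives the range in which they are tight.

| Knowledge of the nominal system | Regret |
|---|---|
| A model | $O(\kappa^2D^2)$ |
| A strongly convex Lyapunov function | $O(D^2)$, polynomial in the problem constants |
| Neither, state-independent regressor and input matrix | $\kappa^{\Theta(d\tau)}D^2$ |
| Neither | $\kappa^{\Theta(d\tau)}D^2\log\min\{p,T\}$ |

Thus a search is unavoidable, but only over the $d\tau$ input coordinates that the plant remembers. The number of parameters enters through a logarithm, and this logarithm cannot be removed.

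## 2 Related Work

Later regret bounds for matched uncertainty continue to rely on the nominal model. Karapetyan et al. (2024) obtain finite regret under excitation conditions with $f$ known. Boveiri and Mohajerin Esfahani (2026) obtain logarithmic dependence on the dimension for structured parameters, with known linear nominal dynamics. In more general settings, Lin et al. (2024) assume measurements of the unknown residual, Wang et al. (2025) assume a known parametric model and excitation, and Ho et al. (2021) assume a parameterized model class with a robust control oracle.

Controllers that use only the existence of a stabilizing candidate go back to dense search (Mårtensson, 1985) and unfalsified control (Safonov and Tsao, 1997). The closest finite-time result we know is that of Li et al. (2023), whose regret bound grows at least polynomially in the number $N$ of candidates. A net of our parameter ball has $N=2^{\Omega(p)}$. Nakamura et al. (2026) achieve $O(\sqrt{T\log N})$ regret, but they use the dynamics to simulate each candidate. Chen and Hazan (2021) prove a lower bound exponential in the state dimension for unknown linear systems without a stabilizing controller. Our bounds do not involve the state dimension.

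We borrow several ideas. The rule of following a large group of surviving hypotheses through a window comes from the delayed, ambiguous reinforcement model of Auer and Long (1999). In that model, which has finitely many labels, mistake bounds are exponential in the window length; see also Feng et al. (2022). We combine this rule with multiplicative weights (Littlestone and Warmuth, 1994) and keep one potential per scale, as Liu, Paes Leme and Schneider (2021) do in contextual search. Our second algorithm combines a relative dead zone (Kreisselmeier and Anderson, 1986) with random guessing in the spirit of Kakade et al. (2008). We are not aware of an earlier treatment of the question above, or of the construction behind the $\log p$ lower bound.

## 3 Problem Statement

We consider the system of Boffi et al. (2021),
$$x_{t+1}=f(x_t,t)+B(x_t,t)\big(u_t-Y(x_t,t)\alpha\big)+w_t, \tag{3.1}$$
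with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $\alpha\in\mathbb R^p$. After rescaling, $\|B(x,t)\|\le1$ and $\|Y(x,t)\|\le 1$ in operator norm. Bounds $\|\alpha\|\le D$ and $\|w_t\|\le W$ are known. We write $B_t=B(x_t,t)$ and $Y_t=Y(x_t,t)$. The controller observes $Y_t$ before choosing $u_t$. It knows nothing about $f$ beyond the following.

**Assumption 3.1.** There are known $\beta\ge2$ and $\rho\in[1/2,1)$ such that every trajectory of $x_{t+1}=f(x_t,t)+v_t$, started from any state at any time $s$, satisfies
$$\|x_t\|\le\beta\rho^{t-s}\|x_s\|+\beta\sum_{k=s}^{t-1}\rho^{t-1-k}\|v_k\|,\qquad t\ge s. \tag{3.2}$$

This is uniform exponential input-to-state stability. It implies $\|f(x,t)\|\le\beta\|x\|$. Define the *gain* and the *settling time* by
$$\kappa:=\frac{\beta}{1-\rho},\qquad \tau:=\left\lceil\frac{\log\kappa}{\log(1/\rho)}\right\rceil .$$
Then $\kappa\ge2\beta\ge4$, $\rho^\tau\le1/\kappa$ and $\tau\le\kappa^2$.

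The comparator plays $u_t=Y(x_t,t)\alpha$, so its state obeys $x^c_{t+1}=f(x_t^c,t)+w_t$ with $x_0^c=x_0$. The regret is
$$\mathsf{Regret}(T):=\mathbb E\sum_{t=0}^{T-1}\big(\|x_t\|^2-\|x^c_t\|^2\big).$$
Our upper bounds control $\sum_t\|x_t\|^2$, and therefore the regret. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Parameter Update Algorithms

We first recall the two baselines, with $W=0$ and $u_t=Y_t\hat\alpha_t$.

If $f$ is known, start from $\hat\alpha_0=0$ and use $\hat\alpha_{t+1}=\hat\alpha_t-Y_t^\top B_t^\top(x_{t+1}-f(x_t,t))$. Each step lowers $\|\hat\alpha_t-\alpha\|^2$ by at least $\|B_tY_t(\hat\alpha_t-\alpha)\|^2$. Hence (3.2) gives $\sum_t\|x_t\|^2\le\kappa^2(\|x_0\|+D)^2$.

If instead a $\mu$-strongly convex $Q\ge0$ is known, with $Q(f(x,t),t+1)\le Q(x,t)-\rho_Q\|x\|^2$ and $\|\nabla Q(x,t)\|\le L_Q\|x\|$, the velocity gradient law applies. Its total cost is polynomial in $Q(x_0,0)$, $D$, $\beta$, $L_Q$, $1/\mu$ and $1/\rho_Q$, and is independent of $p$ and $T$ (Boffi et al., 2021, Theorem 4.2).

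#### 3.1.1 Multiscale falsification

The first algorithm keeps a distribution over parameters at each dyadic scale. It chooses inputs so that, within a short window, either the scale of the state halves or a substantial part of one distribution is shown to be wrong. Set
$$H=2\tau,\qquad \Gamma=8\beta^3,\qquad q_0=\tfrac12(48\kappa\Gamma)^{-d},\qquad q=q_0^H,\qquad A^2=4\log(2^{d+2}H/q).$$
For $j\in\mathbb Z$, let $\epsilon_j=2^{-j}D$, $z_j=16\kappa\epsilon_j$ and $\sigma_j=\epsilon_j/A$. For each *level* $j\ge1$, initialize
$$\mu_j=N\big(0,(\sigma_j^2+D^2/p)I_p\big).$$
To *penalize* a set at level $j$ means to halve the density of $\mu_j$ on that set and renormalize.

Time is divided into epochs. Let $\omega_s=16\kappa W+D/(s+1)$. An epoch starting at time $s$ selects the largest integer $i$ with $z_i\ge\max\{\|x_s\|,\omega_s\}$, and initializes a set of survivors $S=\mathbb R^p$. Each step $t$ of the epoch has two parts.

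**Choosing the input.** Put $c_j=0$ for $j\le0$. Let $P_j=\mathbb R^p$ for $j<i$, and $P_i=S$. For $j=1,\dots,i$ in turn, form
$$F_j=\{a\in P_j:\|Y_ta-c_{j-1}\|>\Gamma z_j\}.$$
If $\mu_j(F_j)>\frac12\mu_j(P_j)$, stop and set $\ell=j-1$. Otherwise choose $c_j\in\operatorname{range}(Y_t)$ with $\|c_j-c_{j-1}\|\le\Gamma z_j$ such that
$$E_j=\{a\in P_j:\|Y_ta-c_j\|\le\epsilon_j\}\quad\text{satisfies}\quad\mu_j(E_j)\ge q_0\,\mu_j(P_j).$$
Such a point exists because a ball of radius $\Gamma z_j$ in at most $d$ dimensions contains an $\epsilon_j$-net of size at most $(48\kappa\Gamma)^d$. If the loop never stops early, or if $i\le0$, set $\ell=i$. Play $u_t=c_\ell$.

**Updating.** Observe $r=\|x_{t+1}\|$ and apply the first rule whose condition holds.

- **(a)** If $r>2\Gamma z_j$ for some $j<\ell$, take the smallest such $j$ and penalize $E_j$ at level $j$.
- **(b)** If $\ell<i$ and $r>2\beta^2z_\ell$, penalize $E_\ell$ at level $\ell$.
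- **(c)** If $\ell<i$, penalize $F_{\ell+1}$ at level $\ell+1$.
- **(d)** Otherwise $\ell=i$. Replace $S$ by $E_i$ when $i\ge1$. If $r>(\beta\rho^{t+1-s}+\frac14)z_i$, penalize $S$ at level $i$.

The epoch ends at the first penalty, or after $H$ steps. Lemma A.1 shows that no rule ever asks for a penalty at a level $j\le0$.

#### 3.1.2 Dithered gradient descent

The second algorithm observes $x_t$ and $B_t$ as well as $Y_t$. It keeps one estimate $\hat\alpha$, initially zero, and runs in epochs of at most $11\tau$ steps. In an epoch starting at time $s$, put $R_k=10\beta^2\rho^k\|x_s\|$. At time $t=s+k$, draw $\xi_t$ uniformly from the centered ball of radius $2R_k$ in $\operatorname{range}(B_t)$, and play
$$u_t=Y_t\hat\alpha+B_t^\dagger\xi_t .$$
Let $y_t=x_{t+1}-\xi_t$. If $\|y_t\|>\max\{4\beta\|x_t\|,\frac45R_k\}$, end the epoch with the update
$$\hat\alpha\leftarrow\hat\alpha-Y_t^\top B_t^\top y_t. \tag{3.3}$$

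## 4 Regret Bounds for Multiscale Falsification

Our main upper bound needs no continuity of $f$, $B$ or $Y$, no incremental stability and no excitation.

**Theorem 4.1.** *Suppose Assumption 3.1 holds and $\|B(x,t)e\|\ge\|e\|/\beta$ for all $x,t,e$. For every $T\ge1$ and every noise sequence bounded by $W$, multiscale falsification satisfies*
$$\sum_{t=0}^{T-1}\|x_t\|^2\le\kappa^{C}\big(\|x_0\|^2+W^2T\big)+\kappa^{Cd\tau}D^2\log\big(2\min\{p,T\}\big).$$
*If $B_t$ is observed, the lower bound on $B$ can be dropped by running the algorithm on $B_tY_t$ and choosing $u_t$ with $B_tu_t=c_\ell$.*

When $W=0$, the regret is bounded uniformly in $T$, and $x_t\to0$. In its first form the algorithm never uses $B$. The control direction may therefore be unknown, as in Nussbaum (1983), and may change at every step.

When $W>0$, the theorem does not give sublinear regret. It gives a long-run average cost of at most $\kappa^CW^2$. For independent zero-mean noise with variance of order $W^2$, this is within a factor polynomial in $\kappa$ of the comparator's cost.

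The stability constants need not be known either.

**Corollary 4.2.** *Let $W=0$. There is a single controller, depending only on $d$, $p$ and $D$, with the following property. Whenever the hypotheses of Theorem 4.1 hold for some $(\beta,\rho)$,*
$$\sum_{t\ge0}\|x_t\|^2\le C'\big(\|x_0\|^2+D^2\log 2p\big),$$
*where $C'$ depends only on $\beta$, $\rho$ and $d$.*

Both results are proved in Appendix A.

## 5 Regret Bounds for Dithered Gradient Descent

Multiscale falsification computes measures of subsets of $\mathbb R^p$, and we make no claim about its running time. The dithered law needs only elementary linear algebra, at a cost per step that is linear in $p$.

Its dead zone admits an update only when the state is so small that the unknown term $f(x_t,t)$ cannot mislead it. The dither creates such moments by occasionally cancelling a whole window of errors. If the regressor does not react to the state, the next error is then exposed.

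**Theorem 5.1.** *Suppose Assumption 3.1 holds, $W=0$, and $B$ and $Y$ depend only on $t$. Then dithered gradient descent satisfies*
$$\mathbb E\sum_{t=0}^{\infty}\|x_t\|^2\le\kappa^C\|x_0\|^2+\kappa^{Cd\tau}D^2 .$$

The proof is in Appendix B.

## 6 Are the Exponential and the Logarithm Necessary?

Both are necessary, even for a controller that sees the full state and knows the functions $B$ and $Y$. The hard systems are incrementally stable and have quadratic Lyapunov functions. Revealing either $f$ or $Q$ would reduce their regret to $\kappa^{C}D^2$.

**Theorem 6.1.** *There is a universal $\beta_0$ such that the following holds. Let $W=0$, $\rho\in[1/2,1)$, $\beta\ge\max\{\beta_0,1/(1-\rho)\}$ and $T\ge\kappa^{8\min\{p,d\tau\}}$. There exist a dimension $n\le d\tau+2$, a constant $B$ with orthonormal columns, a regressor $Y$, a state $x_0$ with $\|x_0\|\le D$, and a finite family of pairs $(f,\alpha)$ with these properties.*

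1. *Each $f$ satisfies Assumption 3.1. Moreover, (3.2) holds with $x$ replaced by its difference from any undisturbed trajectory.*
2. *Each $f$ has a Lyapunov function $Q$, quadratic in $x$, with*
$$\tfrac13\|x\|^2\le Q(x,t)\le\beta^2\|x\|^2,\qquad Q(f(x,t),t+1)\le Q(x,t)-\tfrac1{3\tau}\|x\|^2 .$$
3. *Every randomized causal controller has, on some member of the family,*
$$\mathsf{Regret}(T)\ge\kappa^{c\min\{p,d\tau\}}D^2\log\big(2\min\{p,T\}\big).$$

*The same statement without the logarithm holds with a regressor that depends only on $t$.*

The proof, in Appendix C, has two ingredients. The first is a stable system that acts as a combination lock. It stays excited until the controller guesses the *magnitudes* of about $d\tau$ consecutive coordinates of the ideal input, and it never reveals their signs.

The second is that magnitudes let the same parameter energy be used repeatedly. Suppose $\alpha_1,\alpha_2\in\{\pm\eta\}$ have independent signs. Then $|\alpha_1+\alpha_2|$ is unpredictable. Once it is known, the pair acts as a single coordinate $\pm\sqrt2\eta$ of unknown sign, so none of the energy has been spent. Such merging can be repeated for about $\log p$ rounds.

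Combining the three theorems gives the minimax rate, where the worst case includes the state dimension.

**Corollary 6.2.** *Let $W=0$, $\|x_0\|\le D$, $\beta\ge\max\{\beta_0,1/(1-\rho)\}$, $p\ge d\tau$ and $T\ge\kappa^{8d\tau}$. With $B$ and $Y$ known, the minimax regret under Assumption 3.1 is*
$$\kappa^{\Theta(d\tau)}D^2\log\min\{p,T\}.$$
*For state-independent $B$ and $Y$, it is $\kappa^{\Theta(d\tau)}D^2$.*

## 7 Conclusion and Future Work

Stability of the nominal system is by itself enough for finite regret. A model or a Lyapunov function saves a factor exponential in $d\tau$ and a factor logarithmic in $p$.

We have not optimized the constants, and our bounds need not match when $\beta$ is small or $p<d\tau$. The hard systems are time-varying and only Lipschitz, so smooth autonomous systems may be easier. It also remains open whether Theorem 4.1 can be attained in time polynomial in $p$.

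## Appendix A. Omitted Proofs for Multiscale Falsification

Let $e_t=u_t-Y_t\alpha$. The hypotheses of Theorem 4.1 give
$$\|x_{t+1}\|\le\beta\rho^{t+1-s}\|x_s\|+\kappa\Big(W+\max_{s\le k\le t}\|e_k\|\Big), \tag{A.1}$$
$$\|x_{t+1}\|\le\beta\|x_t\|+\|e_t\|+W, \tag{A.2}$$
$$\|e_t\|\le\beta\big(\|x_{t+1}\|+\beta\|x_t\|+W\big). \tag{A.3}$$
We use only these inequalities and the fact that $Y_t$ has norm at most one and rank at most $d$. All of them remain true for the variant with observed $B_t$, with $B_tY_t$ in place of $Y_t$ and $B_tu_t$ in place of $u_t$.

In an epoch of level $i$, rule (d) and the definition of $\omega_s$ ensure that, whenever an input is chosen,
$$\|x_t\|\le2\beta z_i,\qquad W\le\epsilon_i. \tag{A.4}$$

We first show that every penalty is large, is deserved, and occurs at a scale comparable to the state.

**Lemma A.1.** *Suppose an epoch starts at time $s$, and at step $t$ asks to penalize a set $E$ at level $j$. Then $j\ge1$, and:*

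1. *$\mu_j(E)\ge q$;*
2. *every $a\in E$ has $\|Y_k(a-\alpha)\|>\epsilon_j$ for some $k\in[s,t]$;*
3. *$\|x_{t+1}\|\le8\Gamma z_j$.*

*Proof.* Suppose that $j\le0$, or that some $a\in E$ violates claim 2. We derive a contradiction for each rule. Note that $\|Y_k\alpha\|\le\epsilon_j$ when $j\le0$. Under rules (a) and (b), either supposition therefore gives $\|c_j-Y_t\alpha\|\le2\epsilon_j$.

*Rule (a).* We have $\|u_t-c_j\|\le\Gamma\sum_{k>j}z_k=\Gamma z_j$ and $z_i\le z_j/2$. By (A.2) and (A.4),
$$r\le\beta^2z_j+\Gamma z_j+3\epsilon_j\le2\Gamma z_j ,$$
contrary to the rule.

*Rule (b).* Here $j=\ell<i$ and $u_t=c_j$. The same estimate gives $r\le\beta^2z_j+3\epsilon_j\le2\beta^2z_j$, contrary to the rule.

*Rule (c).* Here $1\le j=\ell+1\le i$. Since (b) did not apply, $r\le4\beta^2z_j$. By (A.3) and (A.4),
$$\|e_t\|\le\beta(4\beta^2+2\beta^2+1)z_j\le7\beta^3z_j .$$
Hence $\|Y_ta-c_{j-1}\|\le\epsilon_j+7\beta^3z_j\le\Gamma z_j$, which contradicts $a\in F_j$.

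*Rule (d).* Here $j=i$, and every earlier step of the epoch also used (d). If $i\ge1$, every survivor satisfies $\|Y_ka-u_k\|\le\epsilon_i$ for all $k\in[s,t]$. If $i\le 0$, all these inputs are zero. In both cases $\|e_k\|\le2\epsilon_i$ on $[s,t]$. Then (A.1) gives $r\le(\beta\rho^{t+1-s}+\frac3{16})z_i$, so there is no penalty.

This proves $j\ge1$ and claim 2.

For claim 1, the measures do not change during an epoch, and each step retains at least a fraction $q_0$ of the survivors' mass. Thus $\mu_j(P_j)\ge q_0^{t-s}$, and $\mu_j(E)\ge q_0\mu_j(P_j)\ge q$.

For claim 3, minimality in rule (a) gives $r\le2\Gamma z_{j-1}$. Under the other rules, $r\le2\Gamma z_{\ell-1}$ and $j\le\ell+1$. ∎

**Lemma A.2.** *Let $T_j$ be the number of penalties at level $j$ in the first $T$ steps. Then*
$$\sum_{j\ge1}4^{-j}T_j\le\frac{A^2}{q}\big(4+\log_2\min\{p,T\}\big).$$

*Proof.* Let $\pi_j=N(\alpha,\sigma_j^2I_p)$. The formula for the divergence between Gaussians shows that initially
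$$\mathrm{KL}(\pi_j\|\mu_j)\le\frac p2\log\Big(1+\frac{D^2}{p\sigma_j^2}\Big)=\frac p2\log\Big(1+\frac{A^24^j}{p}\Big).$$
For any matrix $Y$ of norm at most one and rank at most $d$,
$$\pi_j\{a:\|Y(a-\alpha)\|>\epsilon_j\}\le\mathbb P(\chi_d^2>A^2)\le2^{d/2}e^{-A^2/4}\le\frac q{4H}.$$
This holds for every such matrix, so it applies to the realized regressors. By Lemma A.1, a set $E$ penalized at level $j$ has $\pi_j(E)\le q/4$ and $\mu_j(E)\ge q$. The penalty changes $\mathrm{KL}(\pi_j\|\mu_j)$ by
$$\pi_j(E)\log2+\log\big(1-\mu_j(E)/2\big)\le-q/4 .$$
The divergence is nonnegative, so $T_j\le(2p/q)\log(1+A^24^j/p)$. Using $\log(1+y)\le\min\{y,\sqrt y\}$ and also $T_j\le T$, we obtain
$$4^{-j}T_j\le\frac{2A^2}q\min\Big\{1,\;2^{-j}\sqrt{\min\{p,T\}}\Big\}.$$
Summing over $j$ proves the claim. ∎

**Proof of Theorem 4.1.** Let $s_0=0<s_1<\cdots$ be the starting times of the epochs that begin before $T$. Let $\zeta_k$ be the value of $z_i$ in epoch $k$, so that $\zeta_k\le2\max\{\|x_{s_k}\|,\omega_{s_k}\}$.

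If epoch $k$ has no penalty, it ends with $\|x_{s_{k+1}}\|\le(\beta\rho^H+\frac14)\zeta_k\le\zeta_k/2$. Because the scales are dyadic,
$$\zeta_{k+1}\le\max\{\zeta_k/2,\;2\omega_{s_{k+1}}\}.$$
If it ends with a penalty at level $j$, Lemma A.1 gives
$$\zeta_{k+1}\le\max\{16\Gamma z_j,\;2\omega_{s_{k+1}}\}.$$
Squaring and summing,
$$\frac34\sum_k\zeta_k^2\le4\|x_0\|^2+4\sum_{s<T}\omega_s^2+(256\,\Gamma\kappa D)^2\sum_{j\ge1}4^{-j}T_j .$$
By (A.4), epoch $k$ costs at most $4\beta^2H\zeta_k^2\le2\kappa^4\zeta_k^2$. Finally, $\sum_{s<T}\omega_s^2\le512\kappa^2W^2T+4D^2$ and $A^2/q\le\kappa^{Cd\tau}$. Lemma A.2 completes the proof. ∎

**Proof of Corollary 4.2.** In stage $m=1,2,\dots$, restart the algorithm from the current state with constants $(2^m,1-2^{-m})$. End the stage if it asks for a penalty at a level $j\le0$, or if its cost exceeds the bound of Theorem 4.1 with $\log 2p$ as the logarithmic factor.

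For $m_*=\lceil\log_2\kappa\rceil$ these constants are valid, so stage $m_*$ never ends if it is reached. In every stage the algorithm's output has norm at most that stage's value of $\Gamma z_0$. By (3.2), the state is therefore always bounded by a multiple of $\|x_0\|+D$ that depends only on $\beta$ and $\rho$. Each of the at most $m_*$ stages costs at most its bound plus one term $\|x_t\|^2$. ∎

## Appendix B. Omitted Proofs for Dithered Gradient Descent

In this appendix, $H=11\tau$ and $q=(40\beta^2H)^{-dH}$. For an epoch starting at time $s$, let $z=\|x_s\|$. Let $\Delta=\|y_t\|$ if the epoch ends with an update at step $t$, and $\Delta=0$ otherwise.

With $\hat\alpha$ fixed at its value at time $s$, define $g_t=B_tY_t(\hat\alpha-\alpha)$. During the epoch,
$$x_{t+1}=f(x_t,t)+g_t+\xi_t,\qquad y_t=g_t+f(x_t,t).$$
Call the epoch *calm* if $\|g_{s+k}\|\le R_k$ for all $0\le k<H$. Since $B$ and $Y$ depend only on time, this property is determined when the epoch starts.

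**Lemma B.1.** *The following hold.*

1. *Summed over all epochs, $\sum\Delta^2\le2D^2$. Every update has $\Delta\ge2^{-H}z$.*
2. *Given the past, an epoch that is not calm ends with an update with probability at least $q$.*
3. *In a calm epoch without an update, $\|x_{s+k}\|\le61\beta^3H\rho^kz$ for $k\le H$, and $\|x_{s+H}\|\le z/2$.*

*Proof.* At an update, $\|f(x_t,t)\|\le\|y_t\|/4$, so $\langle g_t,y_t\rangle\ge\frac34\|y_t\|^2$. Hence (3.3) lowers $\|\hat\alpha-\alpha\|^2$ by at least $2\langle g_t,y_t\rangle-\|y_t\|^2\ge\Delta^2/2$. Also $\Delta\ge\frac45R_k\ge2^{-H}z$. This proves claim 1.

For claim 2, draw all the dithers of the epoch in advance, and let $k$ be the first index with $\|g_{s+k}\|>R_k$. Consider the event
$$\|g_{s+l}+\xi_{s+l}\|\le\rho^{l+1}z/H\quad\text{for all } l<k .$$
If $z=0$, it is certain. Otherwise, each condition asks $\xi_{s+l}$ to lie in a sub-ball of its support with relative radius $\rho/(20\beta^2H)$. The event therefore has probability at least $q$.

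On this event, unless an update has already occurred, (3.2) gives $\|x_{s+k}\|\le2\beta\rho^kz$. Then
$$\|y_{s+k}\|>R_k-2\beta^2\rho^kz=\tfrac45R_k\ge4\beta\|x_{s+k}\|,$$
which triggers an update.

For claim 3, insert $\|g_{s+l}+\xi_{s+l}\|\le3R_l$ into (3.2). This gives $\|x_{s+k}\|\le(\beta+60\beta^3k)\rho^kz$. Finally, $61\beta^3H\rho^H\le671\kappa^{-6}\le\frac12$. ∎

**Proof of Theorem 5.1.** Call an epoch *bad* if it is not calm or if it ends with an update. By Lemma B.1, an epoch with an update has $z^2\le4^H\Delta^2$. An epoch that is not calm has $z^2\le(4^H/q)\,\mathbb E[\Delta^2\mid\text{past}]$. Therefore
$$\mathbb E\sum_{\rm bad}z^2\le4^{H+1}D^2/q .$$

A step without an update has $\|x_{t+1}\|\le\|y_t\|+\|\xi_t\|\le28\beta^2\max\{\|x_t\|,z\}$. Put $\Lambda=(28\beta^2)^H$. In any epoch, the state has norm at most $\Lambda z$ whenever an input is chosen, and the next epoch starts with norm at most $\Lambda z+\Delta$. Together with claims 1 and 3 of the lemma, this yields
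$$\frac34\sum z^2\le\|x_0\|^2+2\Lambda^2\sum_{\rm bad}z^2+4D^2 .$$
The total cost is at most
$$H(61\beta^3H)^2\sum z^2+H\Lambda^2\sum_{\rm bad}z^2 .$$
Take expectations, and use $H\le11\kappa^2$ and $4^H\Lambda^2/q\le\kappa^{Cd\tau}$. ∎

## Appendix C. Omitted Proofs for the Lower Bound

Let $L=2^J$ be the largest power of two with $12L^6\le\beta$. Set
$$m=\Big\lfloor\frac{\log L}{\log(1/\rho)}\Big\rfloor-1,\qquad k=\min\{p,dm\},\qquad N=\lfloor L^{k/2}/36\rfloor .$$
Taking $\beta_0$ large makes $J$ larger than any fixed constant. Since $\kappa\le\beta^2$, we then have
$$L\ge\kappa^{1/14},\qquad\rho^{m+1}\ge1/L,\qquad \max\{2,\tau/56\}\le m\le\tau,\qquad N\ge24 .$$

Let $\mathcal G$ be the set of the $L/2$ odd multiples of $1/L$ in $(0,1)$. A *key* is a vector $\theta\in\mathbb R^{dm}$ whose first $k$ entries lie in $k^{-1/2}\mathcal G$ and whose other entries are zero. Every key has $\|\theta\|\le1$. For vectors, $|\cdot|$ denotes the entrywise absolute value.

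### C.1 Storing Many Keys in One Parameter Vector

**Lemma C.1.** *Let $\ell\ge0$ be an integer with $kJ^\ell\le p$. There are $K\le J^\ell$ and scales $0<\eta_1\le\dots\le\eta_K\le D/2$ with*
$$\eta_{b+1}\le\sqrt J\,\eta_b,\qquad\sum_{b=1}^K\eta_b^2=\max\{1,\ell\}\,D^2/J,$$
*for which the following holds. To each sequence of keys $\theta_1,\dots,\theta_K$ one can assign $\alpha$ with $\|\alpha\|\le D$, and matrices $\Phi_b\in\mathbb R^{dm\times p}$ with $\|\Phi_b\|\le1$, such that $\Phi_b$ depends only on $\theta_1,\dots,\theta_{b-1}$ and*
$$|\Phi_b\alpha|=\eta_b\theta_b .$$

*Proof.* If $\ell=0$, take $K=1$ and $\eta_1=D/\sqrt J$. Let $\Phi_1$ select the first $k$ coordinates, and set $\alpha=\eta_1\Phi_1^\top\theta_1$.

For $\ell\ge1$, take a complete $J$-ary tree of height $\ell$. Number its $K$ internal nodes in order of increasing height. Suppose each internal node $\nu$ carries a number $\vartheta_\nu\in\mathcal G$. This number has a unique expansion $\vartheta_\nu=\sum_{j=1}^J2^{-j}r_{\nu,j}$ with $r_{\nu,j}\in\{\pm1\}$ and $r_{\nu,1}=1$.

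Assign distinct standard basis vectors $a_\nu\in\mathbb R^{J^\ell}$ to the leaves. For a node $\nu$ with children $\nu_1,\dots,\nu_J$, define
$$a_\nu=J^{-1/2}\sum_{j=1}^Jr_{\nu,j}\,a_{\nu_j},\qquad\phi_\nu=\sum_{j=1}^J2^{-j}a_{\nu_j}.$$
The children's vectors have disjoint supports. Hence $\|a_\nu\|=1$, $\|\phi_\nu\|\le1$ and $\langle\phi_\nu,a_\nu\rangle=J^{-1/2}\vartheta_\nu$. The vector $\phi_\nu$ depends only on the numbers at nodes strictly below $\nu$.

If $\nu$ has height $i$, the restriction of $a_{\rm root}$ to the leaves below $\nu$ is $\pm J^{-(\ell-i)/2}a_\nu$. Therefore
$$|\langle\phi_\nu,a_{\rm root}\rangle|=J^{-(\ell-i+1)/2}\,\vartheta_\nu .$$

Make $k$ copies of this construction on disjoint coordinates. In copy $l$, node $b$ carries the $l$th entry of $\sqrt k\,\theta_b$. Let $\alpha$ be $D/\sqrt k$ times the sum of the $k$ root vectors. Let the first $k$ rows of $\Phi_b$ be the $k$ copies of $\phi_b$, and let its other rows be zero.

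The identity then holds with $\eta_b=DJ^{-(\ell-i+1)/2}$, where $i$ is the height of node $b$. There are $J^{\ell-i}$ nodes of height $i$, so each height contributes $D^2/J$ to $\sum_b\eta_b^2$. ∎

### C.2 A Stable Combination Lock

The family has one member for each sequence of keys, with $\alpha$ given by Lemma C.1. The state is $x=(h,v,\psi)$, where $h$ and $\psi$ are scalars and $v=(v^1,\dots,v^m)\in(\mathbb R^d)^m$. The matrix $B$ adds the input to $v^m$. The initial state is $x_0=(\eta_1,0,\eta_1)$.

Divide time into *periods* of $m+1$ steps, and group the periods into $K$ *blocks* of $N$ periods each. After block $K$, continue with the data of block $K$. In block $b$, write
$$y=\Phi_b\alpha/\eta_b=(y^1,\dots,y^m),$$
so that $|y|=\theta_b$. Let $\Phi_b^j$ consist of the $d$ rows of $\Phi_b$ corresponding to $y^j$.

At step $j=1,\dots,m$ of a period (a *write*), set
$$f(x,t)=\big(h,\;(v^2,\dots,v^m,hy^j),\;\psi/2\big),\qquad Y(x,t)=\operatorname{sat}(h/\eta_b)\,\Phi_b^j,$$
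where $\operatorname{sat}$ clips to $[-1,1]$. At step $m+1$ (the *check*), set $Y=0$ and
$$f(x,t)=\Big(\min\Big\{\eta',\;L^3|h|,\;\frac{|h|}L+L^4\big\||v|-|h|\theta_b\big\|\Big\},\;0,\;\gamma\psi\Big).$$
Here $\eta'$ is the scale of the block containing the next period. We take $\gamma=1/2$, except in the $N$th period of block $b$. There, $1/\gamma$ is an odd prime assigned to the pair $(b,\theta_b)$, with distinct primes for distinct pairs.

The coordinate $\psi$ serves only to make $Y$ the same function for every member of the family. The input does not affect $\psi$, and by unique factorization its value during block $b$ determines $\theta_1,\dots,\theta_{b-1}$, and hence $\Phi_b$. We define $Y(x,t)$ by reading $\Phi_b$ from $\psi$, and set $Y=0$ at values of $\psi$ that cannot occur at time $t$. Knowing the function $Y$ thus reveals nothing about the keys.

**Lemma C.2.** *Every member of the family satisfies claims 1 and 2 of Theorem 6.1.*

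*Proof.* Consider the undisturbed dynamics of $(h,v)$. Any run of consecutive writes is a linear map of norm at most $2$, because $\|y\|\le1$. A check is $3L^4$-Lipschitz. In a complete period the writes produce $v=hy$, so the period acts as
$$(h,v)\mapsto\big(\min\{\eta',|h|/L\},\,0\big),$$
which is $L^{-1}$-Lipschitz.

A time interval $[s,t)$ consists of some number $i$ of complete periods and at most two partial periods. At most one of the partial periods contains a check, and $t-s\le(i+2)(m+1)$. The flow over the interval therefore has Lipschitz constant at most
$$12L^4L^{-i}\le\beta L^{-(i+2)}\le\beta\rho^{t-s}.$$
The coordinate $\psi$ is decoupled and contracts by a factor of at most $1/2\le\rho$ per step, so the bound holds for the whole state. Inserting the disturbances one at a time and summing their effects gives the incremental form of (3.2). Since $f(0,t)=0$, (3.2) itself follows.

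For claim 2, before step $j\in\{1,\dots,m+1\}$ of a period define
$$\xi=v-h\,(0,\dots,0,y^1,\dots,y^{j-1}),\qquad V=h^2+L^{10}\|\xi\|^2+\psi^2,\qquad Q=\Big(2-\frac{j-1}m\Big)V .$$
Then $\frac13\|x\|^2\le V\le Q\le6L^{10}\|x\|^2\le\beta^2\|x\|^2$.

A write keeps $h$, halves $\psi$, and shifts $\xi$ while appending zero. So $V$ does not increase, and $Q$ falls by at least $V/m$.

At a check, $Q=V$. The next state has $\xi^+=0$, $|\psi^+|\le|\psi|/2$ and $|h^+|\le|h|/L+L^4\|\xi\|$. Hence $V^+\le V/4$ and $Q^+\le V/2$.

In both cases $Q$ falls by at least $V/m\ge\|x\|^2/(3\tau)$. ∎

### C.3 The Cost of Opening the Locks

**Lemma C.3.** *For a uniformly random key $\theta$ and any fixed $g\in\mathbb R^{dm}$,*
$$\mathbb P(\|g-\theta\|\le1/L)\le L^{-k/2}.$$

*Proof.* For every real $a$, we have $\sum_{i\text{ odd}}e^{-(a-i)^2}\le1+\sqrt\pi/2<2$. The first $k$ entries of $L\sqrt k\,\theta$ are independent, and each is uniform on $L/2$ odd integers. By Markov's inequality, the probability is at most
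$$e^k\,\mathbb E\,e^{-kL^2\|g-\theta\|^2}\le(4e/L)^k\le L^{-k/2}.$$
∎

**Proof of Theorem 6.1.** It remains to prove claim 3. Take
$$\ell=\big\lfloor\log_J\min\{p/k,\sqrt T\}\big\rfloor .$$
Then $K\le\sqrt T$ and $N(m+1)\le\kappa^{4k}\le\sqrt T$, so all $K$ blocks fit within the horizon. Draw the keys independently and uniformly, and fix the controller's random seed.

*What the controller sees.* In block $b$, every controlled trajectory has $0<h\le\eta_b$. At a write, $Y_t\alpha=hy^j$ therefore cancels the corresponding term of $f$, and the entry appended to $v$ is exactly $u_t$. At a check, $v$ is the list of the controller's last $m$ inputs.

Call the period a *hit* if $\big\||v|/h-\theta_b\big\|\le1/L$ at its check, and a *miss* otherwise. After a miss, $h^+=\min\{\eta',L^3h\}$, which does not depend on $\theta_b$.

Given $\theta_1,\dots,\theta_{b-1}$, the history before block $b$ is fixed. Up to and including the first hit, the values of $|v|/h$ in block $b$ agree with the fixed sequence that would occur if every period were a miss. By Lemma C.3,
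$$\mathbb P(\text{block $b$ contains a hit}\mid\theta_1,\dots,\theta_{b-1})\le NL^{-k/2}\le\tfrac1{36}. \tag{C.1}$$

*Recovery after hits.* At the start of a period in block $b$, define the deficit $\delta=\log_L(\eta_b/h)\ge0$. It is initially zero. Since $\eta'\le L\eta_b$, every period has $\delta^+\le\delta+2$, and a miss has $\delta^+\le\max\{\delta-2,0\}$.

A block with a hit therefore raises the deficit by at most $2N$. A block without a hit lowers it by at least $2N$ or brings it to zero. If the deficit is positive at the start of block $b$, then for some $i\ge1$ more than half of the preceding $i$ blocks contain hits. By (C.1), this has probability at most
$$\sum_{i\ge1}2^i\,36^{-i/2}=\tfrac12 .$$
Applying (C.1) once more, with probability at least $\frac12\cdot\frac{35}{36}\ge\frac13$ block $b$ starts with zero deficit and contains no hit. In that case $h=\eta_b$ throughout the block. Consequently,
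$$\mathbb E\sum_{t<T}\|x_t\|^2\ge\frac{N(m+1)}3\sum_{b=1}^K\eta_b^2 .$$

*The comparator.* In period $i\ge0$, the comparator has $h=L^{-i}\eta_1$ and $\|v\|\le h$. Also $\psi_t\le2^{-t}\eta_1$. Its total cost is thus at most $4(m+1)\eta_1^2$.

Averaging over the seed and using $N\ge24$, we conclude that some member of the family has
$$\mathsf{Regret}(T)\ge\frac{N}{6J}\max\{1,\ell\}\,D^2 .$$
The choice of $\ell$ gives $kJ^{\ell+1}\ge\sqrt{\min\{p,T\}}$, and hence
$$\log(2\min\{p,T\})\le5\max\{1,\ell\}\log(kJ).$$
For large $J$ and every $k\ge1$,
$$\frac N{30J\log(kJ)}\ge\frac{2^{kJ/2}}{2160\,(kJ)^2}\ge L^{k/4}\ge\kappa^{c\min\{p,d\tau\}} .$$
This proves claim 3.

*State-independent regressors.* Take $\ell=0$, so that there is one block and $\Phi_1$ is fixed. Replace $\operatorname{sat}(h/\eta_1)$ by $1$ in the definition of $Y$. This changes neither $f$ nor the comparator. Until the first hit we have $h=\eta_1$, so the controlled trajectory is unchanged up to that time and (C.1) still holds. The regret is therefore at least $ND^2/(6J)\ge\kappa^{c\min\{p,d\tau\}}D^2$. ∎
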